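# Lenient Regret in Gaussian Process Bandits via a Single Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the lenient regret bound for GP-UCB due to Cai, Gomes, and Scarlett (2021). We append the noise to the unknown function as extra coordinates and orthogonalize the queries once. Bessel's inequality and a likelihood ratio then give the confidence bounds, while the formula "volume equals base times height" limits the number of bad actions. The only external probabilistic tool is Ville's inequality. The same argument covers their elimination algorithm, with a smaller large-gap bound. For regularization $\lambda\le1$, our GP-UCB bound implies the published one. For every $\lambda>1$, we show that the published constant is too small, and we prove the theorem with the best possible replacement.

## 1. Introduction

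In Gaussian process (GP) bandits, the *lenient regret* charges an algorithm only for actions that are more than $\Delta$ below the optimum. The main theorem of Cai et al. (2021, Theorem 1) shows that for GP-UCB, this can be far smaller than the standard cumulative regret.

Their proof has three parts. It imports a confidence bound based on self-normalized concentration in a Hilbert space. It then imports an information gain bound and transfers it to subsequences using a second, hypothetical posterior. Finally, it gives separate arguments for the number of bad actions and for their total cost.

We show that both imported results can be read off from one Gram–Schmidt process, after which a single chain of inequalities gives all parts of the theorem. The complete proof occupies Appendices A.1 and A.2, and assumes no lemma from the bandit literature. We also treat their second upper bound, for an elimination algorithm. Their algorithm-independent lower bounds are not considered here.

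### 1.1 Related Work

Lenient regret was introduced for finitely many arms by Merlis & Mannor (2021). Iwazaki (2025) adapted the proof of Cai et al. (2021) to the Bayesian setting. Takeno & Iwazaki (2026) gave a different analysis for Thompson sampling, in which bad rounds are counted by summing squared regrets. We use this device too. It is familiar from gap-dependent bounds for linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

The confidence bound used by Cai et al. is due to Abbasi-Yadkori (2013); see also Chowdhury & Gopalan (2017). Two later derivations are closest to ours. Flynn & Reeb (2025) use martingale mixtures to obtain the same slightly smaller radius that appears in our proof. Maran & Szepesvári (2026, Lemma C.2) verify a supermartingale one step at a time through rank-one updates. Confidence sets based on likelihood ratios are classical, and were applied to bandits by Emmenegger et al. (2023).

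Our geometric ingredients also have precedents. Noisy regression is known to be interpolation in a larger space (Kanagawa et al., 2018, Section 3.4). Our use of Bessel's inequality is a form of the interpolation error bound of Golomb & Weinberger (1959). The sum of normalized prediction errors that it produces appears in the ridge regression identity of Zhdanov & Kalnishkan (2011). The determinant factorization and the concavity step in Lemma 1 are used by Srinivas et al. (2010).

Our contribution is to combine these ideas so that one construction yields the whole theorem, and to determine the correct constant.

## 2. Problem Setup

Let $k$ be a kernel on $D=[0,1]^d$ with $k(x,x)\le1$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space. The unknown function $f\in\mathcal H_k$ satisfies $\|f\|_k\le B$ and has a maximizer $x^*$. In round $t=1,\dots,T$, the algorithm uses the past data to choose $x_t\in D$. It receives $y_t=f(x_t)+z_t$, where $z_t\sim\mathcal N(0,\sigma^2)$ is independent of the past and $\sigma>0$.

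For a parameter $\lambda>0$, define

$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf y_t,\tag{1}$$

$$\sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf k_t(x),\tag{2}$$

where $\mathbf k_t(x)=[k(x_s,x)]_{s\le t}$, $\mathbf K_t=[k(x_s,x_{s'})]_{s,s'\le t}$, and $\mathbf y_t=[y_s]_{s\le t}$. In particular, $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$. The *maximum information gain* is

$$\gamma_t=\max_{x_1,\dots,x_t}\tfrac12\ln\det(\mathbf I+\lambda^{-1}\mathbf K_t),\qquad\gamma_0=0.\tag{3}$$

As usual, maxima over actions are assumed to be attained.

### 2.1 Lenient Regret

Write $r_t=f(x^*)-f(x_t)$, and let $\mathcal T_{\rm bad}=\{t\le T:r_t>\Delta\}$ be the set of *bad* rounds. There are three regret notions:

- **Indicator:** $\widetilde R_T^{\rm ind}=|\mathcal T_{\rm bad}|$.
- **Large Gap:** $\widetilde R_T^{\rm gap}=\sum_{t\in\mathcal T_{\rm bad}}r_t$.
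- **Hinge:** $\widetilde R_T^{\rm hinge}=\sum_{t\in\mathcal T_{\rm bad}}(r_t-\Delta)$, which is always at most $\widetilde R_T^{\rm gap}$.

### 2.2 GP-UCB Algorithm

Given $\delta\in(0,1)$, set

$$\beta_t^{1/2}=B+\sigma\lambda^{-1/2}\sqrt{2(\gamma_{t-1}+\ln(1/\delta))},\tag{4}$$

$$\mathrm{ucb}_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1},\qquad\mathrm{lcb}_t=\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1}.\tag{5}$$

GP-UCB (Srinivas et al., 2010) takes $x_t$ to be a maximizer of $\mathrm{ucb}_t$.

### 2.3 Elimination Algorithm

This algorithm starts from $M_0=D$. In round $t$, it takes $x_t$ to be a maximizer of $\sigma_{t-1}$ over $M_{t-1}$, and then retains

$$M_t=\Big\{x\in M_{t-1}:\mathrm{ucb}_t(x)\ge\max_{x'}\mathrm{lcb}_t(x')\Big\}.\tag{6}$$

## 3. Lenient Regret Bounds

This section states the results, and Appendix A proves them. Throughout, $N$ ranges over the nonnegative integers, a maximum over an unbounded set is $\infty$, and

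$$C=\frac{8}{\ln(1+\lambda^{-1})}.\tag{7}$$

### 3.1 Lenient Regret of GP-UCB

**Theorem 1** (GP-UCB). *Fix $\lambda>0$, $\Delta>0$, $\delta\in(0,1)$, and $f$ with $\|f\|_k\le B$, and let*

$$N_{\max}=\max\Big\{N:N\le\frac{C\gamma_N\beta_T}{\Delta^2}\Big\}.\tag{8}$$

*With probability at least $1-\delta$, GP-UCB satisfies:*

*(i) $\widetilde R_T^{\rm ind}\le N_{\max}$;*

*(ii) $\widetilde R_T^{\rm hinge}\le\widetilde R_T^{\rm gap}\le C\gamma_{N_{\max}}\beta_T/\Delta$.*

**Comparison to the published statement.** Cai et al. (2021) state this result with $C_1=C/\lambda$ in place of $C$. Both bounds are nondecreasing in the constant, so Theorem 1 implies their statement whenever $\lambda\le1$. For each $\lambda>1$, their statement is false as printed (Section 3.3). Thus, Theorem 1 recovers it for every $\lambda$ for which it holds. Their scaling laws for specific kernels treat $\lambda$ as fixed and are unaffected by this correction.

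**Comparison to existing proofs.** Each of the three parts of the argument becomes shorter.

- *Confidence bounds.* The self-normalized approach separates bias from noise, controls the noise in a norm defined by a covariance operator, and translates back to kernel matrices. Flynn & Reeb (2025) evaluate a multivariate Gaussian integral, rearrange the result into an ellipsoid, and optimize over it. Maran & Szepesvári (2026) use update formulas for the inverse and determinant of the covariance operator. We apply Bessel's inequality once and recognize the remainder as a log-likelihood ratio. No covariance operator, mixture, matrix update, or bias–noise split is needed.
- *Variances along the bad rounds.* The entropy calculation and the second posterior are replaced by a comparison of distances, using vectors that the confidence bound needs anyway.
- *Regret.* Parts (i) and (ii) both follow from the single line (16).

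### 3.2 Lenient Regret of the Elimination Algorithm

**Theorem 2** (Elimination). *Under the assumptions of Theorem 1, let*

$$N'_{\max}=\max\Big\{N:N\le\frac{4C\gamma_N\beta_N}{\Delta^2}\Big\}.\tag{9}$$

*With probability at least $1-\delta$, the elimination algorithm satisfies:*

*(i) $\widetilde R_T^{\rm ind}\le N'_{\max}$;*

*(ii) $\widetilde R_T^{\rm hinge}\le\widetilde R_T^{\rm gap}\le4C\gamma_{N'_{\max}}\beta_{N'_{\max}}/\Delta$.*

For $\lambda\le1$, this implies Theorem 2 of Cai et al. (2021), whose part (ii) has $8C_1$ in place of $4C$ and an additional term $2B$. For $\lambda>1$, we prove the result with $C$ only. The version with $C_1$ fails for $\lambda>4$ (Appendix A.4), and we do not decide it for $1<\lambda\le4$.

### 3.3 A Lower Bound on the Constant

**Theorem 3** (Optimality of $C$). *Fix $\lambda>0$, $\sigma>0$, $\delta\in(0,1)$, $T\ge1$, and $C'\in(0,C)$. There exist $k$, $B$, $f$, and $\Delta$ for which both parts of Theorem 1, with $C'$ in place of $C$, fail with probability one.*

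When $\lambda>1$, this applies to $C'=C_1$. The discrepancy comes from an extra factor of $\lambda^{-1}$ in Lemma 2 of Cai et al. (2021). The constant $C$ agrees with that of Srinivas et al. (2010).

## 4. Conclusion

We have derived the lenient regret bounds for GP-UCB and elimination from one orthogonal family of vectors. Their lengths control the information gain, and their inner products with the noise-augmented function control the estimation error. For GP-UCB, the resulting constant cannot be reduced.

# Supplementary Material

## A. Proofs of Main Results

We use the inequality of Ville (1939): a nonnegative martingale $(L_t)$ with $L_0=1$ satisfies $\mathbb P[\exists t:L_t\ge1/\delta]\le\delta$. This is Markov's inequality applied to the martingale stopped at its first crossing.

### A.1 Auxiliary Results

This subsection applies to any rule for choosing actions. We work in the orthogonal sum $\mathcal H_k\oplus\mathbb R^T$, writing $e_1,\dots,e_T$ for the standard basis of $\mathbb R^T$. Define

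$$\phi(x)=k(x,\cdot),\qquad v_t=\phi(x_t)+\sqrt\lambda\,e_t,\qquad g=f+\frac1{\sqrt\lambda}\sum_{t=1}^Tz_te_t.$$

Then $\langle g,\phi(x)\rangle=f(x)$ and $\langle g,v_t\rangle=y_t$, and the Gram matrix of $v_1,\dots,v_t$ is $\mathbf K_t+\lambda\mathbf I$.

Let $P_t$ be the orthogonal projection onto $\{v_1,\dots,v_t\}^\perp$. The normal equations give $P_t\phi(x)=\phi(x)-\sum_{s\le t}c_sv_s$ with $\mathbf c=(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf k_t(x)$. Taking inner products with $g$ and with $\phi(x)$, and comparing with (1)–(2), we obtain

$$\langle g,P_t\phi(x)\rangle=f(x)-\mu_t(x),\qquad\|P_t\phi(x)\|^2=\sigma_t^2(x).\tag{10}$$

Now let $u_t=P_{t-1}v_t$ be the Gram–Schmidt vectors. Since $e_t$ is orthogonal to $\phi(x_t)$ and to $v_1,\dots,v_{t-1}$, we have $u_t=P_{t-1}\phi(x_t)+\sqrt\lambda\,e_t$, with orthogonal summands. Writing $\varepsilon_t=y_t-\mu_{t-1}(x_t)$ and $a_t=1+\lambda^{-1}\sigma_{t-1}^2(x_t)$, we deduce from (10) that

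$$\langle g,u_t\rangle=\varepsilon_t,\qquad\|u_t\|^2=\lambda a_t.\tag{11}$$

**Lemma 1** (Volume Bound). *Every $\mathcal T\subseteq\{1,\dots,T\}$ satisfies*

$$\frac8C\sum_{t\in\mathcal T}\sigma_{t-1}^2(x_t)\le\sum_{t\in\mathcal T}\ln a_t\le2\gamma_{|\mathcal T|}.\tag{12}$$

*Proof.* By concavity, $s\ln(1+\lambda^{-1})\le\ln(1+\lambda^{-1}s)$ for $s\in[0,1]$. This gives the first inequality.

The Gram determinant of $(v_t)_{t\in\mathcal T}$ is the product of the squared distances from each $v_t$ to the span of its predecessors in $\mathcal T$. Each such distance is at least $\|u_t\|$, the distance to the span of *all* its predecessors. Hence, with $\mathbf K_{\mathcal T}$ denoting the kernel matrix of $(x_t)_{t\in\mathcal T}$,

$$\prod_{t\in\mathcal T}\lambda a_t\le\det(\mathbf K_{\mathcal T}+\lambda\mathbf I)\le\lambda^{|\mathcal T|}e^{2\gamma_{|\mathcal T|}}.\qquad\square$$

The same product formula shows that appending a point multiplies the determinant in (3) by a factor $a_{t+1}\ge1$. Thus, $\gamma_t$ and $\beta_t$ are nondecreasing.

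**Lemma 2** (Confidence Bounds). *With probability at least $1-\delta$, we have $\mathrm{lcb}_t\le f\le\mathrm{ucb}_t$ on $D$ for all $t\le T$.*

*Proof.* Consider $0\le t<T$ and $x\in D$. We may assume $\sigma_t(x)>0$, since otherwise (10) gives $f(x)=\mu_t(x)$. The vectors $u_1,\dots,u_t,P_t\phi(x)$ are pairwise orthogonal and lie in $\mathcal H_k\oplus\mathrm{span}(e_1,\dots,e_t)$. Applying Bessel's inequality to the component of $g$ in this subspace, and using (10)–(11), gives

$$\frac{(f(x)-\mu_t(x))^2}{\sigma_t^2(x)}+\sum_{s=1}^t\frac{\varepsilon_s^2}{\lambda a_s}\le B^2+\sum_{s=1}^t\frac{z_s^2}{\lambda}.\tag{13}$$

To compare the two sums, define

$$L_t=\prod_{s=1}^t\frac{a_s^{-1/2}\exp\big(-\varepsilon_s^2/(2\sigma^2a_s)\big)}{\exp\big(-z_s^2/(2\sigma^2)\big)}.$$

The $s$-th factor is the density of $\mathcal N(\mu_{s-1}(x_s),\sigma^2a_s)$ divided by that of $\mathcal N(f(x_s),\sigma^2)$, both evaluated at $y_s$. Given $x_s$ and the past, both distributions are fixed, and the second is the law of $y_s$. Each factor therefore has conditional mean one, so $(L_t)$ is a nonnegative martingale with $L_0=1$.

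By Ville's inequality, with probability at least $1-\delta$ we have $L_t\le1/\delta$ for all $t$. On this event, for all $t$ and $x$ as above,

$$\frac{(f(x)-\mu_t(x))^2}{\sigma_t^2(x)}\le B^2+\frac{2\sigma^2}{\lambda}\Big(\ln L_t+\frac12\sum_{s=1}^t\ln a_s\Big)\le B^2+\frac{2\sigma^2}{\lambda}\Big(\ln\frac1\delta+\gamma_t\Big)\le\beta_{t+1},\tag{14}$$

where:

- the first step rewrites (13) using the definition of $L_t$;
- the second uses $L_t\le1/\delta$ and Lemma 1;
- the third uses (4) and $p^2+q^2\le(p+q)^2$ for $p,q\ge0$. $\square$

### A.2 Bounding the Lenient Regret for GP-UCB

Let $w_t=2\beta_t^{1/2}\sigma_{t-1}(x_t)$ be the width of the confidence interval at $x_t$. On the event of Lemma 2, the selection rule gives

$$r_t\le\mathrm{ucb}_t(x^*)-\mathrm{lcb}_t(x_t)\le\mathrm{ucb}_t(x_t)-\mathrm{lcb}_t(x_t)=w_t.\tag{15}$$

Let $N=|\mathcal T_{\rm bad}|$. Lemma 1 holds for every realization, so it applies to the random set $\mathcal T_{\rm bad}$. Since $r_t>\Delta$ on this set and $\beta_t\le\beta_T$, we obtain

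$$N\Delta^2\le\Delta\widetilde R_T^{\rm gap}\le\sum_{t\in\mathcal T_{\rm bad}}r_t^2\le\sum_{t\in\mathcal T_{\rm bad}}w_t^2\le C\gamma_N\beta_T.\tag{16}$$

The first and last terms give $N\le N_{\max}$. The second and last terms then give $\widetilde R_T^{\rm gap}\le C\gamma_{N_{\max}}\beta_T/\Delta$. This proves Theorem 1. $\square$

### A.3 Bounding the Lenient Regret for the Elimination Algorithm

We again work on the event of Lemma 2. The maximizer $x^*$ is never eliminated, since $\mathrm{ucb}_t(x^*)\ge f(x^*)\ge\mathrm{lcb}_t(x')$ for every $x'$. By the selection rule, $w_t$ is now the largest confidence width over $M_{t-1}$. For $j>t$, we have $x_j\in M_t$, so (6) gives

$$f(x^*)\le\mathrm{lcb}_t(x^*)+w_t\le\mathrm{ucb}_t(x_j)+w_t\le f(x_j)+2w_t.$$

Thus, $r_j\le2w_t$ whenever $j>t$. In addition, $\mu_0=0$ implies $|f|\le w_1/2$ on $D$, so $r_j\le w_1$ for every $j$.

If no round is bad, there is nothing to prove. Otherwise, let $n$ be the last bad round, and set $\rho_t=\max\{r_t,r_n\}>\Delta$ for $t\le n$. The preceding bounds give $\rho_t\le w_1$ for $t\le2$, and $\rho_t\le2w_{t-1}$ for $t\ge3$. Using Lemma 1 in the last step,

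$$n\Delta^2\le\Delta\sum_{t=1}^n\rho_t\le\sum_{t=1}^n\rho_t^2\le4\sum_{t=1}^nw_t^2\le4C\gamma_n\beta_n.\tag{17}$$

Hence, $\widetilde R_T^{\rm ind}\le n\le N'_{\max}$ and $\widetilde R_T^{\rm gap}\le\sum_{t\le n}\rho_t\le4C\gamma_{N'_{\max}}\beta_{N'_{\max}}/\Delta$. This proves Theorem 2. $\square$

### A.4 Proof of the Lower Bound on the Constant

Choose $\theta$ with $\sqrt{C'/C}<\theta<1$. On $D=[0,1]$, let

$$\psi(x)=1-(1+\theta)x,\qquad k(x,x')=\psi(x)\psi(x'),\qquad f=-B\psi,\qquad\Delta=2\theta B.$$

Then $k(x,x)\le1$ and $\|f\|_k=B$. Since $\sigma_0=|\psi|$ is maximized only at $0$, GP-UCB chooses $x_1=0$. This gives $r_1=(1+\theta)B>\Delta$, so all three lenient regrets are positive.

The kernel has rank one, so $\gamma_N=\frac12\ln(1+N/\lambda)\le\frac N2\ln(1+\lambda^{-1})$. Equivalently, $C\gamma_N\le4N$, and therefore

$$\frac{C'\gamma_N\beta_T}{\Delta^2}\le N\cdot\frac{C'}{C\theta^2}\cdot\frac{\beta_T}{B^2}.\tag{18}$$

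By (4), $\beta_T/B^2\to1$ as $B\to\infty$. For large enough $B$, the right-hand side of (18) is thus less than $N$ for every $N\ge1$. With $C'$ in place of $C$, we get $N_{\max}=0$, so both claimed upper bounds equal zero. This proves Theorem 3. $\square$

The elimination algorithm also chooses $x_1=0$ on this instance. Since $\gamma_N^2/N$ is bounded, (4) gives

$$\limsup_{B\to\infty}\ \sup_{N\ge1}\frac{C\gamma_N\beta_N}{NB^2}\le4.$$

When $\lambda>4$, we may take $C'=4C_1<C$. For large $B$, replacing $C$ by $C_1$ in (9) then gives $N'_{\max}=0$, although the first action is bad. This justifies the remark following Theorem 2.
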